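# Random scattering and closed orbits in discontinuous Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coordinate-wise integrator of discontinuous Hamiltonian Monte Carlo is known to converge to Hamiltonian dynamics when every discontinuity is perpendicular to a coordinate axis. We ask what it simulates when a discontinuity is oblique. For polyhedral discontinuities, we identify its limit as the stepsize vanishes. The limit is Hamiltonian only in the axis-aligned case. In general it is random and has memory, with a form of systematic resampling in place of the law of refraction. The discrepancy can remove the benefit of momentum altogether. Under a two-sided constraint on the sum of the parameters, the velocities evolve as the box–ball system, a soliton cellular automaton. In odd dimension every numerical trajectory is then closed, with a diameter bounded independently of the stepsize, although most Hamiltonian trajectories escape at linear speed.

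## 1. Introduction

Hamiltonian Monte Carlo owes its efficiency to momentum, which carries a trajectory far along directions in which the target is flat. Pakman & Paninski (2013) and Afshar & Domke (2015) extended it to discontinuous targets by locating each discontinuity and refracting the momentum there. Tao & Jin (2021) and Tran & Kleppe (2025) developed further integrators that locate discontinuities.

Nishimura, Dunson & Lu (2020) avoid this search. With a Laplace momentum, they move one coordinate at a time and charge the change in potential energy to that coordinate. Their integrator conserves energy and volume exactly, so the sampler is valid at any stepsize. They prove that its trajectories converge to the Hamiltonian ones when the discontinuities are axis-aligned. The later theory of Laplace momentum by Nishimura, Zhang & Suchard (2021) concerns the exact dynamics. Oblique discontinuities, however, arise from linear constraints and from the error-rate loss in one of the two main examples of Nishimura et al. (2020).

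This article determines what the integrator does at such discontinuities. Theorem 1 gives its small-stepsize limit, and Corollary 1 shows that axis alignment is necessary as well as sufficient for consistency. Theorem 2 shows that the resulting error can trap every trajectory, so that no choice of stepsize and path length improves on random-walk scaling. Theorem 3 shows that redrawing the update order at each step does not restore linear speed. None of this affects the validity of the sampler.

Several ingredients have precedents. Random reflection caused by the microstructure of a wall is familiar in billiards (Feres, 2007). Chevallier et al. (2021) obtain random boundary laws for piecewise deterministic samplers by smoothing the target. The box–ball system is due to Takahashi & Satsuma (1990), its finite-capacity version to Takahashi & Matsukidaira (1997), and its periodic version to Yura & Tokihiro (2002). Croydon et al. (2023) develop its relation to reflected walks. Our proof of Theorem 2 adapts the elimination procedure used by Yoshihara et al. (2003) to compute its periods; see also Kuniba et al. (2006). We know of no earlier connection between this system and the integrator.

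## 2. Coordinate-wise integrator at an oblique discontinuity

### 2.1. Review of discontinuous Hamiltonian Monte Carlo

Let the target be proportional to $e^{-U(\theta)}$ on $\mathbb R^d$. After rescaling the coordinates we may take unit masses, so that
$$H(\theta,p)=U(\theta)+\|p\|_1,\qquad \dot\theta=v:=\operatorname{sign}(p),\qquad \dot p=-\nabla U(\theta).$$
Suppose a trajectory meets a discontinuity with normal $\nu$, oriented so that $\nu\cdot v>0$. Let $\Delta\in(-\infty,\infty]$ be the jump of $U$ in that direction. Under the Hamiltonian dynamics, the momentum becomes
$$p^{\mathrm H}=p-\gamma\nu. \tag{1}$$
Here $\gamma$ is the smallest root of $\|p-\gamma\nu\|_1=\|p\|_1-\Delta$. If there is no root, the trajectory is reflected and $\gamma$ is the positive root of $\|p-\gamma\nu\|_1=\|p\|_1$.

The integrator *updates* coordinate $i$ as follows. Let $\theta^*$ be $\theta$ with $\theta_i$ replaced by $\theta_i+\epsilon v_i$.

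1. If $|p_i|>U(\theta^*)-U(\theta)$, move to $\theta^*$ and subtract this difference from $|p_i|$.
2. Otherwise stay at $\theta$ and *flip* $p_i$ to $-p_i$.

A *sweep* updates each coordinate once, and $(\theta^n,p^n)$ denotes the state after $n$ sweeps. Each update is invertible and preserves energy and volume.

In §4.3 of Nishimura et al. (2020), one iteration of the sampler draws a momentum, a stepsize and an update order, and then performs $L$ sweeps. Except in our Section 4.3, we condition on the order and take it to be $1,\dots,d$.

We call $\nu$ *oblique* if it has at least two nonzero entries. We call it *transversal* if $\nu\cdot v\ne0$ for every $v\in\{\pm1\}^d$. Almost every vector is transversal, as is $(1,\dots,1)$ when $d$ is odd.

### 2.2. Resolving a single discontinuity via rescaling

After magnification by $1/\epsilon$, the integrator has unit stepsize and sees a potential equal to $0$ on $\{\nu\cdot\theta<0\}$ and to $\Delta$ on $\{\nu\cdot\theta>0\}$. Call $\xi\in\mathbb R^d$ *regular* if the lattice $\xi+\mathbb Z^d$ misses the separating plane. Consider the orbit that has momentum $p$ and position $\xi+mv$ after sweep $m$, for all sufficiently negative $m$.

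**Lemma 1.** *Let $\nu$ be transversal and $\xi$ regular. For all large $m$, this orbit has a constant momentum $p'$ and position $\xi'+mv'$, where $v'=\operatorname{sign}(p')$ and $\xi'-\xi\in\mathbb Z^d$. Its sequence of moves and flips is unchanged by small perturbations of $\xi$. The momentum $p'$ depends on $\xi$ only through the phase*
$$u=\frac{\nu\cdot\xi}{\nu\cdot v}\pmod 1 .$$
*Finally, $|p_i'|-|p_i|$ belongs to $\Delta\mathbb Z$ if $\Delta$ is finite, and is zero otherwise.*

We write $(p',\xi')=S(p,\xi)$ and call $S$ the *scattering map*. Proofs not given in the text are in the supplement.

### 2.3. How the integrator rounds the law of refraction

Put $w_i=\nu_iv_i/(\nu\cdot v)$ and $W_i=w_1+\dots+w_i$, so that $W_0=0$ and $W_d=1$. When no sign changes, (1) charges coordinate $i$ the share $w_i$ of the jump:
$$|p_i^{\mathrm H}|=|p_i|-\Delta w_i.$$
The integrator can charge only integer shares.

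**Proposition 1.** *Suppose that $\Delta$ is finite and $|p_i|>|\Delta|\lceil|w_i|\rceil$ for all $i$. Then $v'=v$ and*
$$|p_i'|=|p_i|-\Delta N_i,\qquad N_i=\lfloor u+W_i\rfloor-\lfloor u+W_{i-1}\rfloor . \tag{2}$$
*If $u$ is uniform and $f_i$ denotes the fractional part of $|w_i|$, then*
$$\mathbb E\,p'=p^{\mathrm H},\qquad \mathbb E\|p'-p^{\mathrm H}\|_2^2=\Delta^2\sum_i f_i(1-f_i).$$

Formula (2) is systematic resampling (Madow, 1949; Kitagawa, 1996), applied to weights that may be negative. The rounding is unbiased but can be very noisy. If all $|w_i|\le1$, then
$$\frac{\mathbb E\|p'-p^{\mathrm H}\|_2^2}{\|p^{\mathrm H}-p\|_2^2}=\frac{(\nu\cdot v)\,\|\nu\|_1}{\|\nu\|_2^2}-1 .$$
This ratio is of order $d^{1/2}$ when the entries of $\nu$ have comparable sizes and $\nu\cdot v$ has its typical size $\|\nu\|_2$.

## 3. Small-stepsize limit of the integrator

### 3.1. Limiting dynamics via a random character

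Throughout this section,
$$U(\theta)=U_0(\theta)+\sum_{i=1}^d g_i(\theta_i). \tag{3}$$
Each $g_i:\mathbb R\to\mathbb R$ is convex. The function $U_0$ takes values in $(-\infty,\infty]$ and is constant on each cell cut out by finitely many hyperplanes, called *walls*, whose normals are transversal. The error-rate posterior with independent Gaussian priors in §5.3 of Nishimura et al. (2020) has this form whenever its covariate vectors are transversal.

Let $\chi:\mathbb R\to\mathbb R/\mathbb Z$ be a Haar-distributed homomorphism, with $\mathbb R$ regarded as a discrete group. Its law is determined by two properties: $\chi(s+t)=\chi(s)+\chi(t)$, and $\chi(t)$ is uniform for every $t\neq0$. We will use only countably many of its values.

We construct a process $\{\theta(t),p(t)\}$ together with an auxiliary offset $y\in\mathbb R^d$, initially zero.

1. Between events, $\dot\theta=v$, while $v$, $y$ and the quantities $E_i=|p_i|+g_i(\theta_i)$ stay constant. This is the Hamiltonian motion.
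2. An event occurs when $\theta$ reaches a wall or some $|p_i|$ reaches zero. The latter is treated as a wall perpendicular to axis $i$ with $\Delta=\infty$, for which $S$ uses only the incoming signs.
3. At an event at time $t$, compute
$$(p',\xi')=S\{p,\;y-\chi(t)v\},\qquad y'=\xi'+\chi(t)v', \tag{4}$$
and continue with $p'$, $v'$ and $y'$.

Adding an integer to $\chi(t)$ only renumbers the sweeps in Section 2.2. Hence (4) does not depend on the real representative chosen for $\chi(t)$.

### 3.2. Convergence under randomized stepsize

Let $\epsilon=\delta\eta$, where $\eta$ has a fixed density on $(0,1]$. This includes the uniform randomization used by Nishimura et al. (2020).

**Theorem 1.** *For almost every initial state of finite energy, the process of Section 3.1 is almost surely well defined and has finitely many events in bounded time. Along any sequence $\delta\to0$, the numerical solutions can be coupled with it so that, almost surely, for every $\tau<\infty$,*
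$$\max_{n\epsilon\le\tau}\|\theta^n-\theta(n\epsilon)\|=O(\epsilon).$$
*The same bound holds for $p^n-p(n\epsilon)$ outside a bounded number of indices $n$. The constants may be random.*

The limit does not depend on the law of $\eta$.

**Corollary 1.** *The limit is the Hamiltonian dynamics for almost every initial state if and only if $U$ has no jump across an oblique wall.*

The inconsistency cannot be repaired by changing the order or the sizes of the updates. For the two-valued potential of Section 2.2, the last assertion of Lemma 1 holds for any sequence of updates.

### 3.3. Memory in the limiting dynamics

Fix a possible sequence of $k$ scattering outcomes. It determines event times $t_1,\dots,t_k$. If these are rationally independent, then $\chi(t_1),\dots,\chi(t_k)$ are independent and uniform. By (4), the sequence then has the same probability as if a fresh uniform phase were drawn at each event.

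Rational relations among the event times create memory. For example, let $d=2$ and $g_i=0$, and let $U_0$ drop by one across each of the lines $\theta_1+2\theta_2=1,\dots,k$, where $k\ge2$. Start with $v=(1,1)$ and with $\theta_1+2\theta_2$ irrational and less than one. No flip occurs. The phases form an arithmetic progression modulo one whose first two terms are independent and uniform.

Coordinate 1 receives a given drop when the phase lies in a fixed arc of length $1/3$. Two points of this arc differ by less than $1/3$, so the progression cannot jump over the complementary arc. Parametrizing it by its first and last terms gives
$$\mathbb P(\text{coordinate 1 receives all $k$ drops})=\frac1{9(k-1)} .$$
Independent phases would give $3^{-k}$.

### 3.4. Error in the Hamiltonian

Algorithm 2 of Nishimura et al. (2020) combines a sweep over discontinuous parameters $\theta_J$ with leapfrog half-steps for smooth parameters $\theta_I$. They deduce an $O(\epsilon^2)$ energy error from the convergence of trajectories, and expect this order to persist under more general conditions. Corollary 1 closes that route to a proof, but the expectation is correct.

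**Proposition 2.** *Suppose the first three derivatives of $U$ in $\theta_I$ are bounded, uniformly in $\theta_J$, on a convex region containing the numerical trajectories. Then the energy error of that algorithm up to time $\tau$ is $O(\epsilon^2)$, whatever the number and shape of the discontinuities in $\theta_J$.*

*Proof.* The sweeps conserve energy. Between two sweeps, $\theta_J$ is fixed and the algorithm performs a position half-step, a full momentum step and another position half-step. This is a Verlet step, with energy error $O(\epsilon^3)$. There are at most $\tau/\epsilon$ such steps, and the two incomplete steps at the ends contribute $O(\epsilon^2)$. ∎

Acceptance rates therefore give no warning of the inconsistency.

## 4. Long trajectories under a sum constraint

### 4.1. Box–ball system as special case

Let $d\ge3$ be odd. Let $U=0$ on the slab
$$\Omega=\Big\{\theta:0\le\sum_i\theta_i\le1\Big\}$$
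and $U=\infty$ elsewhere. Any slab $\{0\le\nu\cdot\theta\le1\}$ with all $\nu_i\ne0$ reduces to this one under the masses $|\nu_i|$. These masses make each step proportional to the width of the corresponding conditional distribution.

The Hamiltonian dynamics travel freely along $\Omega$. By (1), the momentum alternates between two values that differ by a multiple of $(1,\dots,1)$. If $\sum_i v_i>0$, the first reflection lowers every $p_i$, so a coordinate with $v_i=-1$ never turns. The case $\sum_iv_i<0$ is symmetric. Thus some coordinate moves at unit speed forever unless all the initial signs agree, and for Laplace initial momentum
$$\mathbb E\|\theta^{\mathrm H}(\tau)-\theta^{\mathrm H}(0)\|_2^2\ge(1-2^{1-d})\,\tau^2. \tag{5}$$

To describe the integrator, suppose $\sum_iv_i>0$ and place the entries of $v$ around a circle in update order. Read $-1$ as an opening bracket and $+1$ as a closing bracket, and match the brackets cyclically. Let $Tv$ be the result of reversing all matched signs. With $-1$ as a ball and $+1$ as an empty box, $T$ is the time evolution of the periodic box–ball system.

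**Proposition 3.** *For $\nu=(1,\dots,1)$ and $\Delta=\infty$, the scattering map flips exactly the unmatched coordinates, so that $v'=-Tv$. In the small-stepsize limit on $\Omega$, the velocity after $k$ reflections is $(-1)^kT^kv$.*

For $d=3$, the velocity $(+,+,-)$ is followed by
$$(+,-,-),\quad(+,-,+),\quad(-,-,+),\quad(-,+,+),\quad(-,+,-),$$
and then recurs. The six flights have equal durations and their velocities sum to zero, so the trajectory is a closed hexagon.

### 4.2. Closed orbits in odd dimension

Closure holds in every odd dimension, and it holds exactly at every stepsize, even when both walls act within a single sweep. Put $B_d=2d^{\sqrt d+2}$.

**Theorem 2.** *Let $d$ be odd. For every stepsize, every $\theta^0\in\Omega$ and every $p^0$ with nonzero entries, the numerical trajectory is periodic. A period contains at most $B_d$ flips, and*
$$\sup_n\|\theta^n-\theta^0\|_\infty\le B_d .$$

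The parity assumption is necessary. For even $d$ and small $\epsilon$, a trajectory started in the middle of $\Omega$ with $\sum_iv_i=0$ never meets a wall.

**Corollary 2.** *Let $d\ge3$ be odd, and let the target be uniform on $\Omega\cap[-R,R]^d$. Suppose each iteration draws the stepsize, the number of sweeps and the update order independently of the state, with a joint law unchanged by reversing the order. Then the sampler has spectral gap at most $C_dR^{-2}$, where $C_d$ depends only on $d$.*

Arbitrarily long trajectories therefore do not overcome random-walk scaling.

For discrete parameters, the same trapping occurs in the exact dynamics. Embed $N\in\mathbb Z^d$ as the cube $N+(0,1]^d$. Let $U$ be zero on the cubes with $0\le\sum_iN_i\le c$ and infinite elsewhere.

**Corollary 3.** *For odd $d$ and every integer $c\ge0$, almost every exact Hamiltonian trajectory for this potential, with unit masses, is periodic.*

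### 4.3. Diffusive bound under randomized update order

One can also redraw the order before every sweep. Theorem 2 then no longer applies, but (5) is not recovered.

**Theorem 3.** *Let $d\ge3$ be odd, and give the sweeps on $\Omega$ independent uniformly random orders. Let $\sum_i\theta_i^0$ be uniform on $[0,1]$, with independent Laplace momentum. Then, for all $\epsilon>0$ and $L\ge1$,*
$$\mathbb E\|\theta^L-\theta^0\|_2^2\le C_d(1+L\epsilon).$$

At time $\tau=L\epsilon$, the mean squared displacement is thus of order $\tau^2$ for the Hamiltonian dynamics, $O(1+\tau)$ with redrawn orders, and $O(1)$ with a fixed order. The last two bounds are uniform in the stepsize.

Our constants grow faster than any power of $d$, and we have not determined their true growth. The long-time results also leave open slabs whose normals are not matched by the masses.

# Supplement

## S1. Scattering at a single wall

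*Proof of Lemma 1.* A coordinate flips only when it tries to cross toward higher potential. Afterwards it points toward lower potential and cannot flip again. There are therefore at most $d$ flips. After the last one, each sweep changes $\nu\cdot\theta$ by $\nu\cdot v'\ne0$, so the orbit leaves the wall and its momentum becomes constant.

All visited and proposed points lie in $\xi+\mathbb Z^d$, and only finitely many are within distance one of the wall. By regularity, their distances from the wall have a positive lower bound. A small translation therefore changes no decision.

Translating $\xi$ parallel to the wall changes no decision either, and adding $v$ to $\xi$ only renumbers the sweeps. Hence $p'$ depends only on $u$. Finally, each update changes $|p_i|$ by $0$ or $\pm\Delta$, and always by $0$ when $\Delta=\infty$. ∎

*Proof of Proposition 1.* Normalize $\nu\cdot v=1$. In the absence of flips, the updates of coordinate $i$ take $\nu\cdot\theta$ from $u+m+W_{i-1}$ to $u+m+W_i$, for $m\in\mathbb Z$. Their signed number of crossings is
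$$\sum_m\big[1\{u+m+W_i>0\}-1\{u+m+W_{i-1}>0\}\big]=N_i.$$
These crossings all have the same direction, and $|N_i|\le\lceil|w_i|\rceil$. By hypothesis the coordinate can pay for all of them, so no flip occurs. The hypothesis also excludes a sign change in (1).

For uniform $u$, the integer $N_i$ has mean $w_i$ and lies in $\{\lfloor w_i\rfloor,\lceil w_i\rceil\}$. Its variance is therefore $f_i(1-f_i)$. ∎

*Proof of Proposition 3.* The unmatched entries are all $+1$, and they cut the circle into balanced bracket words. During each such word, $\sum_i\theta_i$ returns to its starting value without exceeding it. The first attempt to cross the wall is therefore made at an unmatched entry.

That entry flips, and the following balanced word returns the sum to the same value. The next unmatched entry then flips as well, and this continues once around the circle. From then on, the sum decreases between successive balanced words, so no further flip occurs. Thus $v'=-Tv$. At the lower wall of $\Omega$, the same argument applies with all signs reversed. ∎

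## S2. Proof of Theorem 1 and Corollary 1

### S2.1. Exceptional initial states

Parametrize the initial state by $(\theta^0,E,v)$, where $E_i=|p_i^0|+g_i(\theta_i^0)$. This change of variables preserves null sets. Let $G$ be the countable group generated by the differences of the finite values of $U_0$. Along both the limiting and the numerical trajectories, $|p_i|+g_i(\theta_i)$ remains in $E_i+G$.

Discard the null set of $E$ for which some $E_i+G$ contains $\inf g_i$, or contains $g_i(a)$ for a wall $\{\theta_i=a\}$. Let $\mathcal W$ consist of the walls and the hyperplanes $\{\theta_i=a\}$ with $g_i(a)\in E_i+G$. By convexity, $\mathcal W$ is countable. All its normals are transversal.

Prescribe a finite sequence of directions in $\{\pm1\}^d$ and members of $\mathcal W$. Starting from $\theta^0$, move along each direction to the corresponding hyperplane. By transversality, the map from $\theta^0$ to the endpoint is affine and onto the last hyperplane. There are countably many prescriptions. So for almost every $\theta^0$, each endpoint lies on exactly one member of $\mathcal W$, and $\theta^0$ itself lies on none.

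Fix such an initial state. No two events can then coincide. Let $\Gamma\subset\mathbb R$ be the countable group generated by the durations of all the prescribed moves. It contains every possible event time.

### S2.2. Regularity of the offsets

Let $t_k$ and $z_k$ be the time and place of the $k$th event, with $t_0=0$ and $z_0=\theta^0$. Let $v_k$ and $y_k$ be the velocity and offset after it, and put $\xi_k=y_{k-1}-\chi(t_k)v_{k-1}$.

Apply $\chi$ to vectors entry by entry. Since $z_k-z_{k-1}=(t_k-t_{k-1})v_{k-1}$, Lemma 1 and induction give
$$\xi_k\equiv\chi(\theta^0-z_k),\qquad y_k\equiv\chi(\theta^0-z_k+t_kv_k)\pmod{\mathbb Z^d}.$$

Fix a possible event location $z$, with normal $\nu$. For each real $s$, the law of $\chi$ is invariant under adding the homomorphism $t\mapsto st$. This addition translates $\chi(\theta^0-z)$ by $s(\theta^0-z)$. Because $\nu\cdot(\theta^0-z)\ne0$, the translate is regular for all but countably many $s$.

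By Fubini's theorem, $\chi(\theta^0-z)$ is almost surely regular. There are countably many possible $z$, so almost surely every application of (4) is well defined.

### S2.3. Convergence through finitely many events

Define the homomorphism $\chi_\epsilon(t)=t/\epsilon\bmod1$ on $\Gamma$. Since $1/\eta$ has a density, the Riemann–Lebesgue lemma gives
$$\mathbb E\exp\{2\pi\mathrm i\,\chi_\epsilon(t)\}\longrightarrow1\{t=0\}.$$
By additivity, these expectations include all joint Fourier coefficients. Hence $(\epsilon,\chi_\epsilon)$ converges in law to $(0,\chi)$ in the compact metrizable space $[0,1]\times(\mathbb R/\mathbb Z)^\Gamma$. By Skorokhod's representation theorem, we may assume almost sure convergence.

We prove the following by induction on $k$. For small $\epsilon$, and for all but boundedly many $n$ with $t_k\le n\epsilon\le \min(t_{k+1},\tau)$, the numerical solution has the same signs and the same $E_i$ as the limit, and
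$$\theta^n=z_k+(n\epsilon-t_k)v_k+\epsilon y_k^\epsilon,\qquad y_k^\epsilon\to y_k. \tag{S1}$$
The induction starts with $y_0^\epsilon=0$. On any compact part of the open flight between two events, the distance to the walls and all the $|p_i|$ are bounded below. Once (S1) holds, it therefore persists until the solution enters a small fixed ball around the next event location.

Suppose the solution enters the ball around $z_k$ satisfying (S1) with index $k-1$. Choose real representatives with $\chi_\epsilon(t_k)\to\chi(t_k)$, and define the integer $m=n-t_k/\epsilon+\chi_\epsilon(t_k)$. Then
$$\frac{\theta^n-z_k}{\epsilon}=\xi_k^\epsilon+mv_{k-1},\qquad \xi_k^\epsilon=y_{k-1}^\epsilon-\chi_\epsilon(t_k)v_{k-1}\to\xi_k .$$
In terms of the current value of $E_i$, an update moves exactly when
$$E_i-g_i(\theta_i^*)>U_0(\theta^*)-U_0(\theta), \tag{S2}$$
and a move lowers $E_i$ by the right-hand side. There are two cases.

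* **The point $z_k$ lies on a wall.** The model of Section 2.2 uses (S2) with $g_i(\theta_i^*)$ replaced by $g_i(z_{k,i})$. Its orbit involves finitely many distinct comparisons. None is a tie, since $z_k$ lies on no other member of $\mathcal W$. The two rules therefore agree in a sufficiently small ball.
* **Some $|p_i|$ vanishes at $z_k$.** Then $U_0$ is constant nearby and the other $|p_j|$ are positive. By convexity, (S2) fails exactly when coordinate $i$ tries to reach or pass $z_{k,i}$. This is the rule for an infinite wall perpendicular to axis $i$.

In both cases, the rescaled solution follows the model orbit of $\xi_k^\epsilon$ throughout the ball. By Lemma 1, for small $\epsilon$ this orbit makes the same decisions as that of $\xi_k$. Its crossings and flips thus occur in a fixed range of $m$, and it leaves along the line
$$\xi_k'+(\xi_k^\epsilon-\xi_k)+mv_k.$$
This is (S1) with $y_k^\epsilon=\xi_k'+\xi_k^\epsilon-\xi_k+\chi_\epsilon(t_k)v_k$, which converges to $y_k$.

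### S2.4. Absence of accumulating events

Fix $\tau$ and a bounded measurable set $A$ of initial states of finite energy. Finite speed and energy conservation confine their numerical trajectories, up to time $\tau+1$, to a bounded set independent of $\epsilon\le1$. Let $C$ be a Lipschitz constant for the $g_i$ on a unit neighbourhood of this set.

Call a state *critical* if it is within distance $\epsilon\sqrt d$ of a wall or has $\min_i|p_i|\le C\epsilon$. The critical states in the bounded set have volume $O(\epsilon)$. Let $Z_\epsilon$ count the $n\le\tau/\epsilon$ for which $(\theta^n,p^n)$ is critical. Volume preservation gives
$$\int_A Z_\epsilon\,d\theta^0dp^0\le(\tau/\epsilon+1)\,O(\epsilon)=O(1).$$

If the limit has at least $k$ events before $\tau$, Section S2.3 shows that $Z_\epsilon\ge k$ for small $\epsilon$. By Fatou's lemma, its expected number of events before $\tau$ is at most $\liminf\mathbb EZ_\epsilon$, taken along one fixed sequence $\delta\to0$. A second application shows that this bound is integrable over $A$, and hence finite almost everywhere. Exhausting the initial states and the times, and using (S1), proves Theorem 1. ∎

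### S2.5. Proof of Corollary 1

At an axis-aligned wall, only one coordinate attempts to cross. It pays $\Delta$ if it can and flips otherwise, which agrees with (1). Where $U$ does not jump, the momentum is unchanged. This proves sufficiency.

Conversely, suppose $U$ jumps across a facet of an oblique wall. If the jump is finite, start near the facet on the higher side, with $\nu_iv_i\ge0$ for all $i$. The law (1) increases each $|p_i|$ by $|\Delta|w_i$, and $0<w_i<1$ for some $i$. By Lemma 1, the limit cannot do this.

If the jump is infinite, the limit can only change signs. Agreement with (1) then requires $2p_i=\gamma\nu_i$ whenever $\nu_i\ne0$. For oblique $\nu$, this confines $p$ to a null set.

In either case, on a set of initial states of positive measure, the limit almost surely violates (1) at its first event. ∎

## S3. Proof of Theorem 2 and its corollaries

### S3.1. Encoding a trajectory as a sequence of signs

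On $\Omega$ the magnitudes $|p_i|$ never change. The reachable values of $\sum_i\theta_i$ form an arithmetic progression with spacing $\epsilon$. Label them $0,\dots,c$, so that $c\epsilon\le1$.

In this section, $n$ counts single updates. Let $x_n$ be the level before update $n$, and let $\sigma_n$ be the velocity of the coordinate about to be updated. Then
$$(x_{n+1},\sigma_{n+d})=\begin{cases}(x_n+\sigma_n,\ \sigma_n),&0\le x_n+\sigma_n\le c,\\ (x_n,\ -\sigma_n),&\text{otherwise.}\end{cases} \tag{S3}$$
In the second case we call $n$ *blocked*. A sweep permutes the finite set of pairs $(x,v)$, so these sequences are periodic and extend to all $n\in\mathbb Z$. We call any periodic solution of (S3) a *$(d,c)$-sequence*.

When $c\ge1$, two facts follow from (S3):

* **(F1)** If $n+1$ is blocked, then $\sigma_n=\sigma_{n+1}$.
* **(F2)** If $n$ is blocked and $n+1$ is not, then $\sigma_{n+1}=-\sigma_n$.

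For (F1), an update with sign $-1$ cannot end at level $c$, and one with sign $+1$ cannot end at level $0$. For (F2), a second attempt with the same sign would also be blocked.

### S3.2. Reducing the number of levels

Call $n$ a *repeat* if $\sigma_n=\sigma_{n+1}$. Let $d$ be odd and $c\ge1$. Then repeats exist. Otherwise (F1) would exclude blocked indices, and an alternating sequence would have the odd period $d$.

List the repeats in increasing order as $(n_j)_{j\in\mathbb Z}$, and put
$$\sigma_j'=\sigma_{n_j},\qquad \beta_j=1\{n_j+1\text{ is blocked}\},\qquad s_j=1\{\sigma'_{j+1}\ne\sigma'_j\}.$$
Signs alternate between consecutive repeats, so there are integers $k_j\ge0$ with
$$n_{j+1}-n_j=1+s_j+2k_j. \tag{S4}$$

**Lemma S1.** *There is an odd integer $d'$, with $1\le d'\le d$, such that $\sigma'$ is a $(d',c-1)$-sequence whose blocked indices are those with $\beta_j=1$. Moreover,*
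$$n_{j+d'}=n_j+d+\beta_j,\qquad k_{j+d'}=k_j. \tag{S5}$$

*Proof.* We first construct the levels. Put
$$b_n=x_{n+1}-(1+\sigma_n)/2\in\{0,\dots,c-1\}.$$
If $n$ is not a repeat, then $n+1$ is unblocked by (F1), and $b_{n+1}=b_n$. If $n$ is a repeat, then $b_{n+1}-b_n=x_{n+2}-x_{n+1}$, and $b_n+\sigma_n$ lies outside $\{0,\dots,c-1\}$ exactly when $n+1$ is blocked. Thus $x_j'=b_{n_j}$ obeys the level rule in (S3), with signs $\sigma'$, top level $c-1$ and the stated blocked indices.

Next compare $\sigma$ with the shifted sequence $\tilde\sigma_n=\sigma_{n+d}$, which is obtained by reversing the blocked entries. There cannot be $d+1$ consecutive blocked indices, since by (F1) they would all have the same sign.

Let $q+1,\dots,r$ be a maximal run of blocked indices. By (F1) and (F2), the entries with indices $q,\dots,r+1$ are, up to a common sign,
$$\sigma:\ (+,+,\dots,+,-),\qquad \tilde\sigma:\ (+,-,\dots,-,-).$$
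The repeats $q,\dots,r-1$ thus move to $q+1,\dots,r$ and change sign. Over all runs, these are exactly the repeats with $\beta_j=1$. All other repeats keep their position and sign.

It follows that $j\mapsto n_j+\beta_j+d$ is an increasing enumeration of the repeats of $\sigma$. It therefore equals $j\mapsto n_{j+d'}$ for some $d'\ge1$, and
$$\sigma'_{j+d'}=(-1)^{\beta_j}\sigma_j'.$$
This proves that $\sigma'$ is a $(d',c-1)$-sequence and gives the first identity in (S5).

Summing (S4) over $d'$ consecutive indices gives
$$d-d'=\Big(\sum_{l=j}^{j+d'-1}s_l-\beta_j\Big)+2\sum_{l=j}^{j+d'-1}k_l. \tag{S6}$$
The sum of the $s_l$ has the parity of $\beta_j$, so the term in parentheses is even and nonnegative. Hence $d'$ is odd and at most $d$.

Finally, shifting $j$ by $d'$ changes the gap $n_{j+1}-n_j$ by $\beta_{j+1}-\beta_j$. If this change is zero, then $k_j$ is unchanged. Otherwise $\sigma'$ has an unblocked index, so $c-1\ge1$, and (F1) and (F2) apply to $\sigma'$.

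* If the change is $+1$, then $s_j=0$, and the gap goes from $2k_j+1$ to $2k_j+2$.
* If the change is $-1$, then $s_j=1$, and the gap goes from $2k_j+2$ to $2k_j+1$.

In both cases $k_{j+d'}=k_j$. ∎

Apply Lemma S1 successively until the top level is zero. Call a reduction *active* if its sequence $k$ is not identically zero.

**Lemma S2.** *Fewer than $\sqrt d$ reductions are active.*

*Proof.* Consider two successive reductions, with parameters $d\to d'\to d''$. Their decrements $a=d-d'$ and $a'=d'-d''$ are even.

By (S5) applied to $\sigma'$, any $d'$ consecutive indices contain at most $d''$ repeats of $\sigma'$. The sum of the $s_l$ in (S6) is therefore at least $a'$. Since the term in parentheses is even, it too is at least $a'$. Hence $a\ge a'$, and $a\ge a'+2$ if the first reduction is active. For the last reduction, (S6) gives the same inequalities with $a'=0$.

Active reductions thus have distinct positive even decrements. If there are $\ell$ of them, these decrements sum to at least $\ell(\ell+1)$. The sum of all decrements is less than the original $d$, so $\ell<\sqrt d$. ∎

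### S3.3. Proof of Theorem 2

Call $P\ge1$ an *antiperiod* of $\sigma$ if $\sigma_{n+P}=-\sigma_n$ for all $n$. The blocked indices are then $P$-periodic, since they are the indices with $\sigma_{n+d}\neq\sigma_n$.

In the fully reduced sequence every index is blocked, so by (S3) it has an antiperiod of length at most $d$. We now undo the reductions one at a time.

Suppose $\sigma'$ has antiperiod $P'$. Put $Q=d'P'$ if the reduction is active, and $Q=P'$ otherwise. Because $d'$ is odd, $Q$ is an antiperiod of $\sigma'$. Both $s$ and $k$ are $Q$-periodic, so (S4) gives $n_{j+Q}=n_j+P$ for a constant $P$.

A sign sequence is determined by the positions and signs of its repeats. Therefore $P$ is an antiperiod of $\sigma$. By (F1) and Lemma S1, $P$ consecutive indices of $\sigma$ contain as many blocked indices as $Q$ consecutive indices of $\sigma'$. By Lemma S2, the original sequence thus has an antiperiod $P$ containing at most $d^{\sqrt d+1}$ blocked indices.

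Since $d$ is odd, $dP$ is also an antiperiod. Update $n$ displaces its coordinate by $\epsilon(\sigma_n+\sigma_{n+d})/2$. Update $n+dP$ acts on the same coordinate and makes the opposite displacement. After $2dP$ updates, both position and momentum have therefore returned, and at most $B_d$ flips have occurred.

It remains to bound the diameter. If $c=0$, nothing moves, so let $c\ge1$. In a stretch without flips, each $d$ updates change the level by the same nonzero integer $\sum_iv_i$. Hence any $(c+1)d$ consecutive updates contain a flip, and the period has at most $(c+1)B_d$ sweeps. Each coordinate traces a closed path of length at most $(c+1)\epsilon B_d\le2B_d$. It therefore stays within $B_d$ of its starting point. ∎

### S3.4. Proofs of the corollaries

*Proof of Corollary 2.* Let $f(\theta)=\max(R-B_d-\|\theta\|_\infty,0)$. Suppose $f$ is positive at either endpoint of a numerical trajectory. By Theorem 2, the orbit in $\Omega$ through that state is periodic and stays inside the cube. It is therefore also an orbit for the truncated target, and by invertibility it contains both endpoints. Hence $|f(\theta^L)-f(\theta^0)|\le B_d$ in all cases.

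The Dirichlet form of $f$ is thus at most $B_d^2/2$. As $R\to\infty$, the law of $\theta/R$ tends to the uniform law on $[-1,1]^d\cap\{\sum_i\theta_i=0\}$. So $\operatorname{var}(f)/R^2$ has a positive limit, and the variational formula for the spectral gap gives the result. ∎

*Proof of Corollary 3.* Each coordinate reaches an endpoint of its current unit interval exactly once per unit time, whether it then crosses or reflects. For almost every initial position, these times are distinct modulo one. The coordinates therefore act in a fixed cyclic order.

At its turn, a coordinate changes $N_i$ by $v_i$ if the constraint permits, and flips otherwise. This is (S3), so $(N,v)$ is periodic by Section S3.3. The position within the cube is determined by $v$ and the time modulo one, so it is periodic as well. ∎

## S4. Proof of Theorem 3

Condition on $\sum_i\theta_i^0$ modulo $\epsilon$, which fixes $c$. We may assume $c\ge1$, since otherwise nothing moves. Then $c\epsilon\le1<(c+2)\epsilon$. The pair $(x,v)$ at the start of each sweep is a Markov chain. It starts from the uniform law, which is invariant because each update is a permutation.

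Let $n_+$ and $n_-$ count the positive and negative entries of $v$. Call a state *near a wall* if $x+n_+>c$ or $x-n_-<0$. Such states have probability at most $2d/(c+1)\le4d\epsilon$. From any other state, the sweep has no flips and adds $\sum_iv_i\ne0$ to $x$, whatever its order. A state near a wall is therefore reached within $c$ sweeps.

Fix $i\ne j$. From a state near a wall with $v_i\ne v_j$, some order makes $v_i=v_j$ at the end of the sweep. By symmetry, it suffices to treat $x+n_+>c$ and $v_i=1$. Update the positive coordinates first, with $i$ last among them, and then update $j$. Coordinate $i$ finds the level at $c$ and flips, after which $j$ moves down.

The number of sweeps needed to reach $\{v_i=v_j\}$ consequently has mean at most $(c+1)\,d!$. Let $h(x,v)$ be the expected change in $\theta_i-\theta_j$ up to that time. Then $h=0$ on $\{v_i=v_j\}$, and
$$|h|\le2\epsilon(c+1)\,d!\le4\,d!.$$

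We claim that
$$M_n=\theta_i^n-\theta_j^n+h(x^n,v^n)$$
is a martingale, where $n$ again counts sweeps. On $\{v_i\ne v_j\}$, this follows from the definition of $h$. On $\{v_i=v_j\}$, exchanging the labels $i$ and $j$ fixes $(x,v)$ and preserves the law of the next order. It also reverses the sign of the increment of $M$, so that increment has mean zero.

The increments of $M$ are bounded by $2\epsilon+8\,d!\le9\,d!$. From states not near a wall they are deterministic, and hence zero. By stationarity,
$$\mathbb E(M_L-M_0)^2\le(9\,d!)^2\cdot4d\epsilon L .$$
Since $h$ is bounded, the change in $\theta_i-\theta_j$ has second moment at most $C_d(1+L\epsilon)$. The theorem now follows from
$$d\,\theta_i=\sum_j\theta_j+\sum_j(\theta_i-\theta_j)$$
and the constraint $0\le\sum_j\theta_j\le1$. ∎
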